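# MEAN VALUE POINTS OF PROJECTIONS ONTO BOUNDED CONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the metric projection of a real Hilbert space onto a bounded closed convex set $C$ with more than one point. Domokos, Ingram, and Marsh showed that every segment $[x,y]$ contains a point $z$ for which $z-Pz$ is orthogonal to $Px-Py$. Fix $r>0$, and consider the pairs $x,y$ at distance $r$ from $C$. We prove that $z$ can be kept a fixed fraction of the segment away from both endpoints if and only if $C$ has interior points and its Hilbert metric is Gromov hyperbolic. The same then holds at all distances, with one fraction. Our estimates do not depend on the dimension.

## 1. Introduction

Throughout, $X$ denotes a real Hilbert space, $C\subset X$ a nonempty closed convex set, and $P$ the metric projection onto $C$. We write $Gx=x-Px$ and $d(x)=\|Gx\|$. A *convex body* is a bounded closed convex set with interior points. We start from two known properties of $P$.

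**Theorem 1.1.** [6, Lemma] *A point $p\in C$ equals $Px$ if and only if $\langle x-p,u-p\rangle\le 0$ for every $u\in C$.*

**Theorem 1.2.** [8, Theorem 3.2] *Given $x,y\in X$, there is $s\in[0,1]$ such that $z=(1-s)x+sy$ satisfies $\langle Gz,Px-Py\rangle=0$.*

Theorem 1.2 is property (F4) of Domokos, Ingram, and Marsh, who regard it as a mean value theorem and use it in characterizations of metric projections. We call $z$ a *mean value point*, and $s$ a *mean value parameter*, of the pair $x,y$.

For the classical mean value theorem, the position of the intermediate point carries information about the function. For instance, the midpoint always works exactly for polynomials of degree at most two (see [1]). We ask what the position of $z$ says about $C$. Even for a ball, $s$ can be near $0$ when $y$ is much farther from $C$ than $x$ is (Example 5.1), so we take $x$ and $y$ at equal distances from $C$. For which sets can $s$ then be kept away from $0$ and $1$? We know of no earlier work on this question.

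The answer comes from projective geometry. Let $u\ne v$ be interior points of a convex body, and let their line meet the boundary at $u^*$ and $v^*$, in the order $u^*,u,v,v^*$. The *Hilbert metric* is
$$d_H(u,v)=\frac12\log\frac{\|u-v^*\|\,\|v-u^*\|}{\|v-v^*\|\,\|u-u^*\|}.$$
Line segments are geodesics for it. Fix an interior point $o$, and put $(u|v)=\frac12\big(d_H(u,o)+d_H(v,o)-d_H(u,v)\big)$. The metric is *Gromov hyperbolic* if $\min\{(u|w),(w|v)\}-(u|v)$ is bounded above. Equivalently, each side of each geodesic triangle lies within a fixed distance of the union of the other two [4, Ch. III.H.1].

**Theorem 1.3.** [3] *The Hilbert metric of a convex body in $\mathbb R^n$ is Gromov hyperbolic if and only if the body is quasisymmetrically convex. In particular, it is Gromov hyperbolic when the boundary is real analytic.*

In the plane, this condition of Benoist says that the boundary is locally the graph of a strictly convex $C^1$ function with quasisymmetric derivative. Karlsson and Noskov [10] had earlier given necessary conditions and sufficient conditions. Further characterizations in $\mathbb R^n$ are due to Colbois, Vernicos, and Verovic [7], and to Wang and Zimmer [11].

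Our main result, Theorem 4.2, concerns a bounded $C$ with more than one point. It says that the mean value parameters of the pairs at *one* distance $r$ from $C$ can be kept away from $0$ and $1$ exactly when $C$ is a convex body with Gromov hyperbolic Hilbert metric. So this property, although defined by distances and orthogonality, depends neither on $r$ nor on the choice among equivalent inner products.

The main difficulty is that only one distance is available. The hypothesis does not visibly pass to plane sections or affine images of $C$, and $P[x,y]$ need not be a plane curve. Thus neither the planar criterion nor affine rescaling applies directly.

In Section 2, we introduce an intermediate symmetry property (S). In Section 3, we show that for convex bodies (S) controls the mean value points and is equivalent to Gromov hyperbolicity. In $\mathbb R^n$, this last equivalence is essentially Benoist's theorem. Section 4 contains the principal step, which recovers (S) from the mean value points at one distance. Section 5 gives examples.

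## 2. Preliminaries

From now on, $C$ is bounded and has more than one point. A *normal* at $p\in C$ is a unit vector $\nu_p$ such that
$$b(p,u):=\langle \nu_p,p-u\rangle\ge 0\quad\text{for all }u\in C.$$
Thus $b(p,u)$ is the distance from $u$ to a supporting hyperplane at $p$. The first argument of $b$ always comes with a chosen normal, and statements about $b$ are meant for all such choices. Every boundary point of a convex body has a normal.

The following facts are standard consequences of Theorem 1.1.

**Observation 2.1.** *If $\nu_p$ is a normal at $p$, then $P(p+r\nu_p)=p$ for $r\ge0$, and*
$$d(u)\ge\langle\nu_p,u-p\rangle\quad\text{for all }u\in X.\tag{2.1}$$
*If $x\notin C$, then $Gx/d(x)$ is a normal at $Px$. The mapping $P$ is continuous. The function $d$ is convex and $1$-Lipschitz, and on $X\setminus C$ it is $C^1$ with gradient $G/d$.*

For $x,y\in X$, put
$$D(x,y)=\langle Gx,Px-Py\rangle+\langle Gy,Py-Px\rangle.$$
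Both terms are nonnegative. By [8, Theorem 3.1], $P$ is affine on $[x,y]$ exactly when $D(x,y)=0$. We need a quantitative form of one half of this result. The computation is a familiar one for projections (compare [12]).

**Observation 2.2.** *If $0\le s\le1$ and $z=(1-s)x+sy$, then*
$$\|Pz-(1-s)Px-sPy\|^2+(1-s)D(z,x)+sD(z,y)=s(1-s)D(x,y).\tag{2.2}$$

*Proof.* Put $p_s=(1-s)Px+sPy$ and $g_s=(1-s)Gx+sGy$. Since $D(x,y)=\langle Gx-Gy,Px-Py\rangle$, bilinearity gives
$$(1-s)D(z,x)+sD(z,y)=\langle Gz-g_s,Pz-p_s\rangle+s(1-s)D(x,y).$$
Finally, $Gz-g_s=-(Pz-p_s)$. □

Let $\Phi\colon X\to\mathbb R$ be continuous and convex. Given a subgradient $\zeta_u$ at $u$, the *Bregman distance* is
$$B_\Phi(u,v)=\Phi(v)-\Phi(u)-\langle\zeta_u,v-u\rangle.$$
We call $\Phi$ *balanced* with constant $K\ge1$ if $B_\Phi(u,v)\le KB_\Phi(v,u)$ for all $u,v$ and all choices of subgradients. The next lemma belongs to the theory of the engulfing property (see [5, 9]). We give a proof to show that the dimension plays no role.

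**Lemma 2.1.** *Let $\Phi$ be balanced with constant $K$, and put $B=B_\Phi$ and $k=K+1$. Then, for all $u,v,w\in X$,*

*(i) $B(u,u+\lambda(v-u))\le\lambda^kB(u,v)$ for $\lambda\ge1$;*

*(ii) $B(u,v)\le L\big(B(w,u)+B(w,v)\big)$, where $L$ depends only on $K$.*

*Proof.* Put $u_t=u+t(v-u)$ and $j(t)=B(u,u_t)$. The function $j$ is convex, and wherever it is differentiable,
$$tj'(t)=B(u,u_t)+B(u_t,u)\le kj(t).$$
So $t^{-k}j(t)$ is nonincreasing for $t>0$, which proves (i).

For (ii), translate and subtract an affine function so that $w=0$ and $\Phi=B(0,\cdot)\ge0$. By (i), $\Phi(2u)\le2^k\Phi(u)$. Since $\langle\zeta_v,v\rangle\ge\Phi(v)\ge0$, we also have
$$\Phi(-2v)\le B(v,-2v)\le3^kB(v,0)\le3^kK\Phi(v).$$
Now $B(u,v)=\Phi(v)+B(u,0)+\langle\zeta_u,-v\rangle$. Here $B(u,0)\le K\Phi(u)$, and
$$\langle\zeta_u,-v\rangle\le\Phi(u-v)\le\tfrac12\Phi(2u)+\tfrac12\Phi(-2v).$$
These estimates give (ii). □

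We will compare the following properties of $C$.

**(M1)** There are $r>0$ and $\delta\in(0,\frac12]$ such that every pair $x,y$ with $d(x)=d(y)=r$ has a mean value parameter in $[\delta,1-\delta]$.

**(M2)** There is $\delta\in(0,\frac12]$ such that every pair $x,y$ with $d(x)=d(y)>0$ has a mean value parameter in $[\delta,1-\delta]$.

**(S)** There is $K\ge1$ such that $b(p,q)\le K\,b(q,p)$ for all points $p,q$ with normals.

**(S′)** There is $K\ge1$ such that $b(p,q)\le K\big(b(q,p)+\|p-q\|^2\big)$ for all points $p,q$ with normals.

Property (S′) is only an auxiliary one. It holds for every convex body whose normal is a Lipschitz function of the boundary point, because $b(p,q)+b(q,p)=\langle\nu_p-\nu_q,p-q\rangle$. Property (S) is much more restrictive (Example 5.2).

## 3. Properties of convex bodies satisfying (S)

In this section, $C$ is a convex body. Translations and dilations preserve all our properties, so we assume that
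$$\{\|u\|\le1\}\subset C\subset\{\|u\|\le R\}.\tag{3.1}$$
The Minkowski functional $\gamma$ of $C$ is then $1$-Lipschitz, and
$$d(u)\le R\max\{\gamma(u)-1,0\}.\tag{3.2}$$
For a boundary point $p$ with normal $\nu_p$, we have $1\le\langle\nu_p,p\rangle\le R$. Put $\xi_p=\nu_p/\langle\nu_p,p\rangle$ and $\ell_p(u)=1-\langle\xi_p,u\rangle$. Then $\gamma\ge1-\ell_p$ on $X$, and for $u\in C$,
$$0\le b(p,u)/R\le\ell_p(u)\le b(p,u)\le2R.\tag{3.3}$$
Let $Q=\gamma^2/2$.

**Lemma 3.1.** *(i) If (S) holds, then there is $L\ge1$ such that, for all boundary points $p,q,w$,*
$$b(p,q)\le L\big(b(w,p)+b(w,q)\big).\tag{3.4}$$

*(ii) If (S′) holds, then $Q+\frac12\|\cdot\|^2$ is balanced.*

*The constants depend only on $K$ and $R$.*

*Proof.* Write $u=ap$ and $v=a'q$, with $a,a'\ge0$ and $p,q\in\operatorname{bd}C$. The subgradients of $Q$ at $u$ are the vectors $a\xi_p$, and
$$B_Q(u,v)=\tfrac12(a-a')^2+aa'\ell_p(q).$$
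Under (S), it follows from (3.3) that $Q$ is balanced. Lemma 2.1(ii), applied at boundary points, gives (3.4).

For (ii), suppose that $a\ge a'$. Since $a(p-q)=u-v-(a-a')q$ and $a-a'\le\|u-v\|$, we get
$$aa'\|p-q\|^2\le(1+R)^2\|u-v\|^2.$$
By symmetry, this also holds when $a<a'$. Hence (S′) gives
$$aa'\ell_p(q)\le KR\,aa'\ell_q(p)+K(1+R)^2\|u-v\|^2.$$
Adding $\frac12\|\cdot\|^2$ to $Q$ adds $\frac12\|u-v\|^2$ to its Bregman distance, so (ii) follows. □

**Theorem 3.1.** *A convex body with property (S) has property (M2).*

*Proof.* Let $\delta=1/\big(4LK(1+K)\big)$. Take $x=p+r\nu_p$ and $y=q+r\nu_q$ with $r>0$. Put $z_s=(1-s)x+sy$ and $\alpha(s)=\langle Gz_s,q-p\rangle$.

Suppose that $\alpha(\delta)>0$. Then $z=z_\delta\notin C$. Give $w=Pz$ the normal $Gz/d(z)$. We have
$$b(w,p)-b(w,q)=\langle\nu_w,q-p\rangle>0.$$
Thus $b(w,p)>0$, and $b(p,q)\le2Lb(w,p)$ by (3.4). By (2.2),
$$r\,b(p,w)\le D(z,x)\le\delta D(x,y)\le\delta r(1+K)\,b(p,q).$$
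Therefore $b(w,p)\le Kb(p,w)\le\frac12b(w,p)$, a contradiction.

So $\alpha(\delta)\le0$. Interchanging $x$ and $y$ gives $\alpha(1-\delta)\ge0$. Since $\alpha$ is continuous, it vanishes somewhere in $[\delta,1-\delta]$. □

The next theorem is the form of Theorem 1.3 that we need. Its proof works in any dimension. The use of a distance formula such as (3.7) follows Balogh and Bonk [2].

**Theorem 3.2.** *A convex body has property (S) if and only if its Hilbert metric is Gromov hyperbolic.*

*Proof.* For interior points $u,v$, let $M(u,v)=\sup_w\ell_w(u)/\ell_w(v)$, the supremum being over boundary points with normals. Each $\ell_w$ is affine and nonnegative on $C$, and vanishes at $w$. So for $u\ne v$ the supremum is attained at $v^*$, and equals $\|u-v^*\|/\|v-v^*\|$. Hence
$$M\ge1,\qquad d_H(u,v)=\tfrac12\log\big(M(u,v)M(v,u)\big).\tag{3.5}$$
Below, the constants implied by $\lesssim$, $\approx$, and $O(1)$ depend only on $R$ and the constant in the hypothesis. If $u=(1-a)p$, with $0<a\le1$ and $p\in\operatorname{bd}C$, then (3.3) gives
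$$\ell_w(u)=a+(1-a)\ell_w(p)\approx a+\ell_w(p).\tag{3.6}$$

$\Rightarrow$: For every interior point, fix such a representation and a normal at $p$. For $u=(1-a)p$ and $v=(1-a')q$, put $E(u,v)=a+a'+\ell_p(q)$.

By (S) and (3.4), $\ell_w(p)\lesssim\ell_w(q)+\ell_p(q)$. So (3.6) gives $M(u,v)\lesssim E(u,v)/a'$. Taking $w=q$, and using (S) and $M\ge1$, gives the reverse estimate. Since $E(u,v)\approx E(v,u)$, we obtain
$$d_H(u,v)=\log\frac{E(u,v)}{\sqrt{aa'}}+O(1).\tag{3.7}$$
As $E(u,0)\approx1$, the base point $o=0$ gives $(u|v)=-\frac12\log E(u,v)+O(1)$. By (S) and (3.4) again, $E(u,v)\lesssim\max\{E(u,u'),E(u',v)\}$ for every interior point $u'$. This proves hyperbolicity.

$\Leftarrow$: Let $p,q$ be boundary points with normals, and let $0<\eta<1$. Consider the straight triangle with vertices $0$, $p'=(1-\eta)p$, and $q'=(1-\eta)q$. For a fixed $\Delta$, the closed $\Delta$-neighborhoods of $[0,p']$ and $[0,q']$ in the metric $d_H$ cover $[p',q']$. By connectedness, some $m\in[p',q']$ lies within $\Delta$ of both a point $u=(1-a)p$ and a point $v=(1-a')q$.

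By (3.5), each $\ell_w$ takes comparable values at $m$, $u$, and $v$. Using (3.6), we get
$$\ell_q(p)\lesssim\ell_q(u)\lesssim\ell_q(v)=a'\le\ell_p(v)\lesssim\ell_p(m)\le\eta+\ell_p(q).$$
Letting $\eta\to0$ gives (S). □

## 4. Characterizations

We now show that (M1) implies (S). The hypothesis is used twice. Its first use gives the weaker property (S′).

**Lemma 4.1.** *If (M1) holds, then (S′) holds with a constant depending only on $r$ and $\delta$, and $C$ has interior points.*

*Proof.* Let $x=p+r\nu_p$, $y=q+r\nu_q$, and $\beta=b(p,q)+b(q,p)$, so that $D(x,y)=r\beta$. Let $z$ be a mean value point with parameter $s$. In the notation of Observation 2.2, $Gz=g_s-(Pz-p_s)$, and so
$$0=\langle Gz,q-p\rangle=r\big(s\,b(q,p)-(1-s)\,b(p,q)\big)-\langle Pz-p_s,q-p\rangle.$$
By (2.2), $\|Pz-p_s\|^2\le r\beta/4$. Thus
$$\big|s\,b(q,p)-(1-s)\,b(p,q)\big|\le\tfrac12\|p-q\|\sqrt{\beta/r}.\tag{4.1}$$
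Choosing $s\le1-\delta$, we get
$$\delta\beta\le b(q,p)+\tfrac12\|p-q\|\sqrt{\beta/r}\le b(q,p)+\frac{\delta\beta}2+\frac{\|p-q\|^2}{8\delta r},$$
which proves (S′).

Next, take distinct $u,u'\in C$, and put $x=u+T(u'-u)$ and $p=Px$. Since $C$ is bounded, for large $T$ we have
$$\langle x-p,p-u\rangle\ge\langle x-p,u'-u\rangle>0.$$
So $p$ has a normal with $b(p,u)>0$.

Suppose that $C$ has no interior points. Let $m=p+\lambda(u-p)$, with $0<\lambda<1$. Projecting points of $X\setminus C$ that tend to $m$, we obtain points $q_n\to m$ with normals. Then
$$(1-\lambda)b(q_n,p)+\lambda b(q_n,u)=b(q_n,m)\to0,$$
so $b(q_n,p)\to0$. Applying (S′) to $p$ and $q_n$ gives $\lambda b(p,u)\le K\lambda^2\|u-p\|^2$. This is false for small $\lambda$. □

Property (S′) allows us to prolong a chord lying near a supporting hyperplane, at the cost of an error that is quadratic in its length.

**Lemma 4.2.** *Assume (3.1) and (S′). There is $k\ge1$, depending only on $K$ and $R$, with the following property. If $c,c'\in C$ satisfy $b(p,c)\le\eta$ and $b(p,c')\le\eta$ for some point $p$ with a normal, then for all $\mu\ge0$,*
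$$d\big(c'+\mu(c'-c)\big)\le3R(1+2\mu)^k\big(\eta+\|c'-c\|^2\big).$$

*Proof.* On $[c,c']$ we have $1-\eta\le\gamma\le1$. Since $Q\ge\gamma-\frac12$ everywhere, $\frac12-\eta\le Q\le\frac12$ on this segment. Let $m$ be its midpoint, and let $\zeta$ be a subgradient of $Q$ at $m$. Then $\langle\zeta,c'-m\rangle\le\eta$, and
$$B_Q(m,c')\le B_Q(m,c')+B_Q(m,c)=Q(c)+Q(c')-2Q(m)\le2\eta.$$
The point in question is $n=m+\lambda(c'-m)$, where $\lambda=1+2\mu$. By Lemma 3.1(ii), we may apply Lemma 2.1(i) to $\Phi=Q+\frac12\|\cdot\|^2$. Since $B_Q\le B_\Phi$, this gives
$$Q(n)=Q(m)+\lambda\langle\zeta,c'-m\rangle+B_Q(m,n)\le\tfrac12+\lambda\eta+\lambda^k\big(2\eta+\tfrac18\|c'-c\|^2\big).$$
Now use $\gamma(n)-1\le Q(n)-\frac12$ and (3.2). □

The second use of (M1) removes the quadratic error.

**Theorem 4.1.** *If $C$ has property (M1), then $C$ is a convex body with property (S).*

*Proof.* By Lemma 4.1, we may assume (3.1), and Lemma 4.2 applies. Let $r,\delta$ be as in (M1), and put $\kappa=\min\{\delta/2,\ r/(4R)\}$. The constants $A,A_1,A_2,A_3\ge1$ below depend only on $r$, $\delta$, and $R$.

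Fix a boundary point $p$ with normal $\nu$, a point $u\in C$, and $\varepsilon>0$ with $b(p,u)\le\varepsilon$. Put $v=u-p$. We will prove that
$$d\big(u+\tfrac\kappa4v\big)\le A\varepsilon.\tag{4.2}$$
This suffices. Indeed, if $u$ has a normal, then by (2.1) the left side is at least $\frac\kappa4b(u,p)$, and (S) follows on letting $\varepsilon$ decrease to $b(p,u)$. Since $\kappa\|v\|\le r/2$, inequality (4.2) is immediate when $\varepsilon>r/2$. So assume that $\varepsilon\le r/2$.

*Step 1. A curve at distance $r$ from $C$.* Let $1\le t\le1+\kappa$. Then $d(p+tv)\le r/2$. By convexity, there is a unique $\sigma=\sigma(t)>0$ such that
$$y=p+tv+\sigma\nu$$
satisfies $d(y)=r$. The Lipschitz property of $d$ and (2.1) give
$$r/2\le\sigma\le r+2\varepsilon\le2r.$$
Put $h(t)=r-\sigma(t)$ and $\bar h=\max\{h,\varepsilon\}$. Since $d(u+\sigma\nu)\le\sigma$, we have $h(1)\le0$.

Write $y=q+r\nu_q$, where $q=Py$. The gradient of $d$ at $y$ is $\nu_q$. Since $d$ is convex and $d(y)>d(p+tv)$, we have $\langle\nu_q,\nu\rangle>0$. By the implicit function theorem, $h$ is $C^1$ and $\langle\nu_q,v\rangle=h'\langle\nu_q,\nu\rangle$. In particular,
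$$|\langle\nu_q,v\rangle|\le|h'|.\tag{4.3}$$
Let
$$e=q-p-tv=\sigma\nu-r\nu_q.$$
These two expressions give
$$\langle\nu,e\rangle=t\,b(p,u)-b(p,q)\le2\varepsilon-b(p,q),\qquad\langle\nu_q,e\rangle\le-h.\tag{4.4}$$
Expanding $r^2=\|\sigma\nu-e\|^2$, we also get
$$\|e\|^2=h(r+\sigma)+2\sigma\langle\nu,e\rangle\le11r\bar h.\tag{4.5}$$

*Step 2. The point $q$ is close to the supporting hyperplane at $p$.* Apply (M1) to $x=p+r\nu$ and $y$. We obtain a mean value point
$$z=(1-s)x+sy=u'+\rho\nu,\qquad u'=p+stv,\quad\rho=(1-s)r+s\sigma\ge r/2,$$
with $st\le(1-\delta)(1+\delta/2)\le1-\delta/2$. Thus $u'\in[p,u]$ and $b(p,u')\le\varepsilon$.

Put $w=Pz$ and $g=Gz=\rho\nu+u'-w$. Since $\langle\nu,w-u'\rangle=b(p,u')-b(p,w)\le\varepsilon$, Theorem 1.1 gives
$$0\le\langle g,w-u'\rangle\le\rho\varepsilon-\|w-u'\|^2.$$
Hence $\|w-u'\|\le\sqrt{\rho\varepsilon}$. By Theorem 1.1 again,
$$(1-st)\langle g,v\rangle=\langle g,u-u'\rangle\le\langle g,w-u'\rangle\le\rho\varepsilon,$$
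so $\langle g,v\rangle\le2\rho\varepsilon/\delta$. The mean value equation and (4.4) now yield
$$\begin{aligned}0=\langle g,q-p\rangle&=t\langle g,v\rangle+\rho\langle\nu,e\rangle+\langle u'-w,e\rangle\\&\le\frac{4\rho\varepsilon}\delta+\rho\big(2\varepsilon-b(p,q)\big)+\sqrt{\rho\varepsilon}\,\|e\|.\end{aligned}$$
Dividing by $\rho$, and using (4.5) and $\varepsilon\le\bar h$, we obtain
$$b(p,q)\le A_1\sqrt{\varepsilon\bar h}.\tag{4.6}$$

*Step 3. A differential inequality for $h$.* We prolong a short chord of the triangle $p,u,q$ near its vertex $q$. For $0<\theta\le1$, let
$$c'=(1-\theta)q+\theta u,\qquad c=p+(1-\theta+\theta/t)(q-p).$$
Both points lie in the triangle, and $c'-c=-(\theta/t)e$. By (4.6), $b(p,\cdot)\le A_1\sqrt{\varepsilon\bar h}$ on the triangle. For $\mu\ge0$, put
$$n=c'+\mu t(c'-c)=q-\theta\big((t-1)v+(1+\mu)e\big).$$
Lemma 4.2 and (4.5) give
$$d(n)\le A_2(1+\mu)^k\Big(\sqrt{\varepsilon\bar h}+\theta^2\bar h\Big).\tag{4.7}$$
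On the other hand, (2.1), (4.3), and (4.4) give
$$d(n)\ge\langle\nu_q,n-q\rangle\ge\theta\big((1+\mu)h-|h'|\big).$$

Suppose that $h(t)\ge\varepsilon$, so that $\bar h=h$. Choose
$$\mu=|h'|/h,\qquad\Lambda=A_2(1+\mu)^k,\qquad\theta=1/(2\Lambda).$$
The two bounds for $d(n)$ become
$$\frac h{2\Lambda}\le\Lambda\sqrt{\varepsilon h}+\frac h{4\Lambda},$$
and so $h\le16\Lambda^4\varepsilon$. We have shown that
$$h\le16A_2^4\Big(1+\frac{|h'|}h\Big)^{4k}\varepsilon\quad\text{wherever }h\ge\varepsilon.\tag{4.8}$$

*Step 4. Conclusion.* Consider $\psi(t)=(1+\kappa-t)^{4k}h(t)$ on $[1,1+\kappa]$. It is nonpositive at both endpoints. If its maximum exceeds $\varepsilon$, then the maximum is attained at an interior point $t_0$, where
$$h(t_0)>\varepsilon,\qquad\frac{h'(t_0)}{h(t_0)}=\frac{4k}{1+\kappa-t_0}.$$
By (4.8), $\psi(t_0)\le16A_2^4(1+4k)^{4k}\varepsilon$. In either case, this last quantity bounds $\psi$ on the whole interval. Therefore $\bar h\le A_3\varepsilon$ at $t=1+\kappa/2$.

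For this $t$, use (4.7) with $\theta=\frac12$ and $\mu=1$. Then
$$n=q-e-\tfrac12(t-1)v=u+\tfrac\kappa4v,$$
and (4.2) follows. □

Since (M2) implies (M1), Theorems 3.1, 3.2, and 4.1 combine to give our characterization.

**Theorem 4.2.** *Let $C$ be a bounded closed convex set with more than one point in a real Hilbert space. The following are equivalent.*

*(a) For some $r>0$ and $\delta>0$, every pair at distance $r$ from $C$ has a mean value parameter in $[\delta,1-\delta]$.*

*(b) One $\delta>0$ has this property for all $r>0$.*

*(c) $C$ is a convex body with property (S).*

*(d) $C$ is a convex body whose Hilbert metric is Gromov hyperbolic.*

*Under the normalization (3.1), the constants in each of (b), (c), and (d) can be chosen to depend only on $R$ and on the constants in any one of the other statements (including $r$, in the case of (a)).*

**Corollary 4.1.** *Among convex bodies, property (M1) is preserved by affine homeomorphisms of $X$, and by polarity about an interior point. In $\mathbb R^n$, it is preserved by every projective transformation that sends no point of the body to infinity.*

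*Proof.* These affine and projective mappings are isometries of Hilbert metrics. For polarity, assume (3.1). The boundary points of the polar body, with their normals, are the pairs $(\xi_p,p/\|p\|)$. Since
$$\langle p/\|p\|,\xi_p-\xi_q\rangle=\ell_q(p)/\|p\|,$$
property (S) passes to the polar body by (3.3). □

The extreme value $\delta=\frac12$ singles out balls, provided that large distances are allowed.

**Theorem 4.3.** *A bounded closed convex set $C$ with more than one point is a ball if and only if, for arbitrarily large $r$, the midpoint of every pair at distance $r$ from $C$ is a mean value point.*

*Proof.* Balls have this property by Example 5.1 below. Conversely, take $s=\frac12$ in (4.1), and let $r\to\infty$. We get $b(p,q)=b(q,p)$, that is,
$$\langle\nu_p+\nu_q,p-q\rangle=0.$$
By weak compactness, every unit vector is a normal at some point of $C$. Fix points $p_+$ and $p_-$ with normals $\nu$ and $-\nu$, and let $o$ be their midpoint. Adding the equations for $p_+,q$ and for $p_-,q$ gives
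$$2\langle\nu_q,q-o\rangle=\langle\nu,p_+-p_-\rangle.$$
So the support function of $C-o$ is constant on the unit sphere, and $C$ is a ball. □

We do not know whether one value of $r$ suffices in Theorem 4.3.

## 5. Examples

The first example explains the restriction to equidistant pairs. The other two show that (M1) is not implied by smoothness and strict convexity, and does not imply bounds on curvature.

**Example 5.1.** *For a ball, the midpoint is a mean value point of every equidistant pair. In dimension at least two, no $\delta>0$ works for all pairs.*

*Proof.* Let $C$ be the unit ball, let $x,y\notin C$, and put $s=\|x\|/(\|x\|+\|y\|)$. Then $z=(1-s)x+sy$ and $Gz$ are multiples of $Px+Py$, which is orthogonal to $Px-Py$. If $d(x)=d(y)$, then $s=\frac12$.

Now let $x=2e_1$ and $y=Te_2$, where $e_1,e_2$ are orthonormal and $T\ge2$. The segment misses $C$, so the mean value equation is $\langle z,e_1-e_2\rangle=0$. Its only solution is $s=2/(2+T)$, which tends to $0$ as $T\to\infty$. □

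**Example 5.2.** *There is a strictly convex plane body with $C^\infty$ boundary that satisfies (S′), but for which no choice of $r$ and $\delta$ satisfies (M1).*

*Proof.* Take a strictly convex body with $C^\infty$ boundary that agrees near the origin with the epigraph of $f(t)=e^{-1/t^2}$, where $f(0)=0$. Its normal is Lipschitz, so (S′) holds. For $p=(0,0)$ and $q=(t,f(t))$,
$$\frac{b(q,p)}{b(p,q)}=\frac{tf'(t)-f(t)}{f(t)\sqrt{1+f'(t)^2}}=\frac{2t^{-2}-1}{\sqrt{1+f'(t)^2}}\to\infty\quad\text{as }t\to0.$$
Thus (S) fails, and Theorem 4.1 applies. □

**Example 5.3.** *A convex body with property (M2) can have boundary points of zero curvature, and it can have unbounded curvature.*

*Proof.* The body $\{(s,t): s^4+t^4\le1\}$ has real analytic boundary, so it satisfies (M2) by Theorems 1.3 and 4.2. Its curvature vanishes on the coordinate axes. By Corollary 4.1 and Theorem 4.2, its polar $\{(s,t):|s|^{4/3}+|t|^{4/3}\le1\}$ also satisfies (M2). The curvature of the polar is unbounded near the axes. □
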